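\documentclass[aps,reprint,twocolumn,amsmath,amssymb]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\tilde{\mathcal{O}}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A short proof of quantum structure learning for Markov random fields by conditional means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov random field describes the dependence among many variables by an undirected graph, and structure learning asks for this graph given samples. Zhao, Wan and Luo showed that a quantum greedy algorithm learns a binary $r$-wise field of bounded degree on $n$ variables in time that scales as $n^{(r+1)/2}$. We give a short, self-contained proof of their theorem, including the classical guarantee that they import. The proof reads the statistic of the algorithm as the change of a conditional mean, and it needs no mutual information, guessing game or special state preparation. It also lowers the sample bound and removes an exponential factor from the run time.
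\end{abstract}

\maketitle

\section{Introduction}

Graphical models record which variables of a large system interact directly. In a Markov random field (MRF) the record is an undirected graph, and the field is $r$-wise if no interaction involves more than $r$ variables. Recovering the graph from samples is called structure learning. Chow and Liu solved this problem for trees \cite{CL}, and graphs of bounded degree can be learned by trying all possible neighbourhoods \cite{BMS}. Bresler showed that a greedy rule suffices for Ising models \cite{Bresler}. Hamilton, Koehler and Moitra extended the rule to $r$-wise fields on $n$ variables, with run time about $n^r$ \cite{HKM}. Klivans and Meka reached the same exponent with fewer samples by multiplicative weights \cite{KM}.

Both approaches have quantum versions. Multiplicative weights are treated in Refs.~\cite{Reb,ZYR}. For the greedy rule, Zhao, Wan and Luo \cite[Theorem 2]{ZWL} obtained the sample size
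\begin{equation}\label{eq:oldM}
M\in\tOrd{\frac{2^{2L}}{\tau^2\delta^{2L}}\Big(\log\frac1w+\log n\Big)}
\end{equation}
and the run time $\tOrd{2^LM\sqrt{n^{r+1}}\log(1/w)}$. Here $w$ is the failure probability, and $\tau,\delta,L$ are constants of the model defined below. Their proof uses five lemmas to build tables of empirical probabilities in superposition and search them. Correctness is imported from Ref.~\cite{HKM}. There it rests on an inductive non-cancellation lemma for tensors, a two-player guessing game, an extension to conditioned fields, an entropy argument, and estimates of conditional probabilities on every configuration of the conditioning set. The later extension of the greedy rule in Ref.~\cite{BB} also imports its lower bound from Ref.~\cite{HKM}.

In this work we prove the whole theorem from one observation. The statistic of the algorithm measures how far the conditional mean $f_S=\E[X_u|X_S]$ moves when $S$ grows, and the residual $X_u-f_S$ is orthogonal to every function of $X_S$. Testing the residual against the local field shows that a missing neighbour is detected. Pythagoras' theorem shows that $S$ stays small. Testing the residual against a sign bounds the sampling error. Finally, sums of residuals give the circuit to be searched. The only outside results used are Hoeffding's inequality, reversible computation and quantum maximum finding.

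Several ingredients have earlier sources. The local field is the test function behind the lower bounds of Refs.~\cite{Bresler,HKM}, which are the closest predecessors of Lemma~\ref{lem:gap}. The monotonicity step in that lemma comes from the analysis of generalized linear models \cite{KS,KKKS,KM}, and the step that isolates a maximal monomial is due to Klivans and Meka \cite{KM}. We apply these two steps to $\operatorname{artanh}f_S$ in place of a learned polynomial, which handles every conditioning set directly. Lemma~\ref{lem:size} is the standard energy increment argument \cite{Tao}; conditional variance has also served as a greedy potential for Gaussian models \cite{KKMM}.

Section~\ref{sec:pre} fixes the model and the tools. Section~\ref{sec:classical} proves three facts about the statistic. Section~\ref{sec:quantum} gives the search step and the main theorem, and Sec.~\ref{sec:end} concludes.

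\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. For $x\in\{-1,1\}^n$ and $J\subseteq[n]$, the restriction of $x$ to $J$ is $x_J$, and $\chi_J(x)=\prod_{j\in J}x_j$. Probability and expectation in the model are $p$ and $\E$. Hats denote the same objects for the empirical distribution of $M$ independent samples $x^{(1)},\dots,x^{(M)}$. The symbol $\log$ means $\log_2$, and $\tilde{\mathcal O}$ hides factors polylogarithmic in its argument.

\subsection{Markov random fields}

Let $n,r\ge2$, and let $H$ be a nonempty family of subsets of $[n]$, called hyperedges, each of size between $1$ and $r$. A binary $r$-wise MRF is a distribution
\begin{equation}
p(x)=\frac1Z\exp\Big(\sum_{C\in H}\theta_C\chi_C(x)\Big)
\end{equation}
on $\{-1,1\}^n$. This is the canonical form of Ref.~\cite{HKM}, obtained by expanding the clique potentials in monomials. The graph $G$ joins two nodes when they share a hyperedge. We write $N(u)$ for the set of neighbours of $u$, and $d$ for a bound on the degrees.

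\begin{defn}[\cite{HKM}]\label{def:nd}
The MRF is $(\alpha,\beta)$-non-degenerate if each edge lies in a hyperedge $C$ with $\theta_C\ne0$, each inclusion-maximal hyperedge $C$ has $|\theta_C|\ge\alpha>0$, and each hyperedge $C$ has $|\theta_C|\le\beta$.
\end{defn}

As in Ref.~\cite{HKM}, from which Ref.~\cite{ZWL} takes this definition, the lower bound concerns the canonical coefficient of $C$ itself. Otherwise an edge could be arbitrarily weak, and no sample bound would hold. Put
\begin{equation}
\gamma=\max_u\sum_{C\ni u}|\theta_C|,\qquad \delta=\tfrac12e^{-2\gamma},
\end{equation}
so that $\alpha\le\gamma\le\beta\sum_{l<r}\binom dl$. The local field of a node $u$ is
\begin{equation}
h=\sum_{C\ni u}\theta_C\chi_{C\setminus\{u\}}.
\end{equation}
It depends only on $x_{N(u)}$ and satisfies $|h|\le\gamma$. Since $p(x_u|x_{[n]\setminus\{u\}})=e^{x_uh}/(2\cosh h)$, we have
\begin{equation}\label{eq:tanh}
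\E[X_u|X_{[n]\setminus\{u\}}]=\tanh h .
\end{equation}
Moreover, each value of a variable has probability at least $\delta$ given all the other variables, and hence given any subset of them. Multiplying such probabilities gives
\begin{equation}\label{eq:delta}
p(x_J|x_{[n]\setminus J})\ge\delta^{|J|}.
\end{equation}

\subsection{Quantum subroutines}

A classical circuit can be run in superposition at constant overhead \cite{Bennett}. The algorithm of D\"urr and H\o yer therefore takes the following form.

\begin{lemma}[Maximum finding \cite{DH}]\label{lem:max}
Suppose that a classical circuit, possibly containing queries that can be made in superposition, evaluates a function on $[K]$ at total cost $T$. For $0<\eta\le1/2$, a quantum algorithm finds a maximizer with probability at least $1-\eta$ in time $\tOrd{T\sqrt K\log(1/\eta)}$.
\end{lemma}

\section{Learning structure of MRFs via conditional means}\label{sec:classical}

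\subsection{The statistic and its lower bound}

For a node $u$ and a set $S\subseteq[n]\setminus\{u\}$, let $F_{u,S}$ consist of the nonempty sets $I\subseteq[n]\setminus(S\cup\{u\})$ with $|I|\le r-1$.

\begin{defn}[\cite{HKM}]\label{def:v}
For $I\in F_{u,S}$, let
\begin{multline}\label{eq:defv}
v_{u,I|S}=2^{-|I|-1}\sum_{x_u,x_I,x_S}p(x_S)\,\big|p(x_u,x_I|x_S)\\
-p(x_u|x_S)\,p(x_I|x_S)\big| .
\end{multline}
The same formula with $\widehat p$ defines $\hat v_{u,I|S}$.
\end{defn}

This is Definition 4 of Ref.~\cite{ZWL}, where $p(x_u|x_S)$ is misprinted as $p(x_u)$. A later formula in that paper weights the pairs $(x_u,x_I)$ differently. The Appendix discusses this variant and is not needed for the theorem.

With $u$ fixed, write $f_S=\E[X_u|X_S]$ and $\hat f_S=\hE[X_u|X_S]$, setting $\hat f_S=0$ on configurations absent from the samples. Because $p(x_u|x_S)=(1+x_uf_S)/2$, the summand in Eq.~(\ref{eq:defv}) equals $p(x_I,x_S)|f_{S\cup I}-f_S|/2$. Hence
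\begin{equation}\label{eq:key}
\begin{split}
v_{u,I|S}&=2^{-|I|-1}\,\E|f_{S\cup I}-f_S|,\\
\hat v_{u,I|S}&=2^{-|I|-1}\,\hE|\hat f_{S\cup I}-\hat f_S|.
\end{split}
\end{equation}

Throughout, the threshold $\tau$ and the size limit $L$ are any numbers with
\begin{equation}\label{eq:tau}
0<\tau\le\tau_*:=\frac{\alpha^2\delta^{r-1}}{2^{r+1}\gamma e^{2\gamma}},\qquad L=\frac8{\tau^2}.
\end{equation}
This includes the choice of Ref.~\cite{ZWL}, which is
\begin{equation}\label{eq:oldtau}
\tau=\frac{2\tau_*}{r^{2r}\binom d{r-1}} .
\end{equation}
From $\alpha^2\le\gamma^2\le\gamma e^{2\gamma}$ we get $2^r\le1/\tau\le L$. In particular, $r\le L/2$ and $L\ge128$.

\begin{lemma}\label{lem:gap}
Let $S\subseteq[n]\setminus\{u\}$.
\begin{enumerate}
\item[(a)] If $N(u)\subseteq S$, then $v_{u,I|S}=0$ for all $I\in F_{u,S}$.
\item[(b)] Otherwise $v_{u,I|S}\ge2\tau$ for some $I\in F_{u,S}$ with $I\subseteq N(u)$.
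\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), Eq.~(\ref{eq:tanh}) gives $f_S=f_{S\cup I}=\tanh h$.

For (b), note that $f_S=\E[\tanh h|X_S]$. Thus $f_S=\tanh g$ for a function $g$ of $x_S$ with $|g|\le\gamma$. The residual $X_u-f_S$ is orthogonal to $g$, and $\tanh'\ge e^{-2\gamma}$ on $[-\gamma,\gamma]$. With Eq.~(\ref{eq:tanh}), this gives
\begin{align}
\E[(X_u-f_S)h]&=\E[(\tanh h-\tanh g)(h-g)]\nonumber\\
&\ge e^{-2\gamma}\,\E[(h-g)^2].\label{eq:mono}
\end{align}

Choose $j\in N(u)\setminus S$ and a maximal hyperedge $C\supseteq\{u,j\}$, and put $J=C\setminus\{u\}$. Fix the variables outside $J$, and average $(h-g)\chi_J$ uniformly over $x_J$. The function $g$ contributes zero, as it does not involve $x_j$. By maximality, every monomial of $h$ other than $\chi_J$ misses a variable of $J$, so it also contributes zero. The average is therefore $\theta_C$, and $|h-g|\ge\alpha$ for at least one $x_J$. By Eq.~(\ref{eq:delta}), $\E[(h-g)^2]\ge\alpha^2\delta^{r-1}$.

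The left side of Eq.~(\ref{eq:mono}) is thus at least $2^{r+1}\gamma\tau_*$. The coefficients of $h$ have absolute sum at most $\gamma$, so some monomial $\chi_D$ of $h$ satisfies
\begin{equation}\label{eq:monomial}
\big|\E[(X_u-f_S)\chi_D]\big|\ge2^{r+1}\tau_* .
\end{equation}
Put $I=D\setminus S$, so that $I\subseteq N(u)$ and $|I|\le r-1$. Since $\chi_D$ is a function of $x_{S\cup I}$, we may replace $X_u$ by $f_{S\cup I}$ in Eq.~(\ref{eq:monomial}). It follows that $\E|f_{S\cup I}-f_S|\ge2^{r+1}\tau$. Hence $I$ is nonempty, and Eq.~(\ref{eq:key}) gives $v_{u,I|S}\ge2\tau$.
\end{proof}

\subsection{Size of the greedy set}

The next bound holds for arbitrary data.

\begin{lemma}\label{lem:size}
Start from $S=\emptyset$, and repeatedly replace $S$ by $S\cup I$ for some $I\in F_{u,S}$ with $\hat v_{u,I|S}\ge\tau/2$. Then $|S|\le1/(4\tau^2)=L/32$ at all times.
\end{lemma}

\begin{proof}
By Pythagoras' theorem, the Cauchy--Schwarz inequality and Eq.~(\ref{eq:key}), each step satisfies
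\begin{align*}
\hE[\hat f_{S\cup I}^2]-\hE[\hat f_S^2]&=\hE[(\hat f_{S\cup I}-\hat f_S)^2]\\
&\ge4^{|I|}\tau^2\ge4\tau^2|I|.
\end{align*}
Summing over the steps gives $4\tau^2|S|\le\hE[\hat f_S^2]\le1$.
\end{proof}

\subsection{Number of samples}

\begin{lemma}\label{lem:samples}
Let $0<w<1$ and
\begin{equation}\label{eq:M}
M\ge M_0:=\frac{72}{\tau^2}\Big(2^L+L\ln n+\ln\frac4w\Big).
\end{equation}
With probability at least $1-w/2$, we have $|\hat v_{u,I|S}-v_{u,I|S}|\le\tau/4$ simultaneously for all $u$, all $S$ with $|S|\le L/2$, and all $I\in F_{u,S}$.
\end{lemma}

\begin{proof}
Put $\epsilon=\tau/6$. At most $n^L2^{2^L}$ functions $\varphi:\{-1,1\}^n\to\{-1,1\}$ depend on $L$ or fewer variables. For each of them, Hoeffding's inequality \cite{Hoeffding} says that $|\hE\varphi-\E\varphi|>\epsilon$ has probability at most $2e^{-M\epsilon^2/2}$. With probability at least $1-w/2$ none of these events occurs. By convexity and scaling, we then have
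\begin{equation}\label{eq:unif}
|\hE\varphi-\E\varphi|\le\epsilon\max|\varphi|
\end{equation}
for every real function $\varphi$ of at most $L$ variables, even one chosen after seeing the samples. All functions below involve at most $|S|+r\le L$ variables.

For $T\in\{S,S\cup I\}$, let $\sigma$ be the sign of $\hat f_T-f_T$, a function of $x_T$. The function $(X_u-f_T)\sigma$ is bounded by $2$ and has mean zero under $p$. Therefore
\[
\hE|\hat f_T-f_T|=\hE[(X_u-f_T)\sigma]\le2\epsilon .
\]
So $\hE|\hat f_{S\cup I}-\hat f_S|$ is within $4\epsilon$ of $\hE|f_{S\cup I}-f_S|$, which by Eq.~(\ref{eq:unif}) is within $2\epsilon$ of $\E|f_{S\cup I}-f_S|$. The total is $6\epsilon=\tau$, and the prefactor in Eq.~(\ref{eq:key}) is at most $1/4$.
\end{proof}

\section{Quantum algorithm for MRF recovery via conditional means}\label{sec:quantum}

\subsection{Quantum data input}

We use the input model of Ref.~\cite{ZWL}. For each sample $m\in[M]$, the query
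\begin{equation}\label{eq:query}
\ket j\ket0\mapsto\ket j\ket{x^{(m)}_j},\qquad j\in[n],
\end{equation}
and its inverse cost time $\Ord{\log n}$. From now on $M\ge M_0$. Then $2^r\le1/\tau\le L\le\log M$, so factors polynomial in $2^r$, $1/\tau$ and $L$ are polylogarithmic in $M$.

\subsection{Subset finding by quantum maximum finding}

A circuit works with finitely many bits. We write $\tilde v$ for the value of $\hat v$ that it computes.

\begin{lemma}\label{lem:search}
Fix $u$, a set $S$ with $|S|\le L$, and $l\in[r-1]$. For $I\in F_{u,S}$ of size $l$, a number $\tilde v_{u,I|S}$ within $\tau/4$ of $\hat v_{u,I|S}$ can be computed deterministically in time $\tOrd{M\log n}$. A maximizer of $\tilde v_{u,I|S}$ among these sets can be found with probability at least $1-\eta$ in time $\tOrd{M\sqrt{n^l}\log(1/\eta)}$.
\end{lemma}

\begin{proof}
Read the coordinates $S\cup\{u\}$ of every sample. Classically sort the samples into groups $B$ with equal $x_S$, and compute the residuals $\rho_m=x_u^{(m)}-\hat f_S(x^{(m)})$. On the samples of a group that have $x_I=a$, the mean residual is $\hat f_{S\cup I}-\hat f_S$. So Eq.~(\ref{eq:key}) reads
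\begin{equation}\label{eq:circuit}
\hat v_{u,I|S}=\frac1{2^{l+1}M}\sum_{B}\sum_{a\in\{-1,1\}^l}\Big|\sum_{m\in B}\rho_m\mathbb I_{\{x_I^{(m)}=a\}}\Big| .
\end{equation}
Define $\tilde v$ by rounding each $\rho_m$ to $\Ord{\log(1/\tau)}$ bits, with error at most $\tau$. This changes the value by at most $\tau/2^{l+1}\le\tau/4$.

The groups and residuals do not depend on $I$, so they can be wired into a circuit. Given $I$ as a tuple in $[n]^l$, the circuit evaluates the sums in Eq.~(\ref{eq:circuit}) with $lM$ queries and $\Ord{l2^lM}$ operations on numbers of $\Ord{\log M}$ bits. Let it return $-1$ if the tuple repeats an entry or meets $S\cup\{u\}$. Now apply Lemma~\ref{lem:max} with $K=n^l$.
\end{proof}

\subsection{Main results}

The following is Algorithm 2 of Ref.~\cite{ZWL}, with the finite precision and the exit from the loop made explicit.

\begin{algo}\label{alg}
The input is a node $u$, the parameters $\tau,L,\eta$, and the queries (\ref{eq:query}).
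\begin{enumerate}
\item Begin with $S=\emptyset$.
\item While $|S|\le L$, run the following round. For $l=r-1,\dots,1$, use Lemma~\ref{lem:search} to search for a maximizer $I$ of size $l$, and evaluate $\tilde v_{u,I|S}$. As soon as this value exceeds $\tau$, replace $S$ by $S\cup I$ and start a new round. If it does so for no $l$, go to step 3.
\item Go through the nodes $i\in S$, deleting those with $\tilde v_{u,\{i\}|S\setminus\{i\}}<\tau$. Return $S$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Consider an $(\alpha,\beta)$-non-degenerate binary $r$-wise MRF, with $\tau$ and $L$ as in Eq.~(\ref{eq:tau}). Let $0<w<1$ and $\eta=w/(2nL(r-1))$. Run Algorithm~\ref{alg} at every node, with quantum access to $M\ge M_0$ samples. With probability at least $1-w$ it returns $N(u)$ for every $u$, and so determines $G$. The total time is
\[
\tOrd{M\sqrt{n^{r+1}}\log(2/w)} .
\]
\end{theorem}

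\begin{proof}
Every accepted set has $\tilde v>\tau$, hence $\hat v\ge\tau/2$. By Lemma~\ref{lem:size}, $|S|\le L/32$ throughout. Step 2 therefore has at most $L$ rounds, and it ends with a round that accepts nothing. Over all nodes there are at most $nL(r-1)$ searches and $nL$ deletion tests. Lemma~\ref{lem:search} now gives the run time.

By a union bound, with probability at least $1-w$ all searches succeed and the conclusion of Lemma~\ref{lem:samples} holds. Assume this. Then $|\tilde v-v|\le\tau/2$ for all sets under consideration. Thus $v=0$ implies $\tilde v<\tau$, and $v\ge2\tau$ implies $\tilde v>\tau$.

The last round finds no $I\in F_{u,S}$ with $\tilde v_{u,I|S}>\tau$, so $N(u)\subseteq S$ by Lemma~\ref{lem:gap}(b). Suppose that this inclusion still holds when step 3 tests $i$, and apply Lemma~\ref{lem:gap} to $S\setminus\{i\}$. If $i\notin N(u)$, part (a) gives $v_{u,\{i\}|S\setminus\{i\}}=0$, and $i$ is deleted. If $i\in N(u)$, the set in part (b) can only be $\{i\}$, and $i$ is kept. The inclusion is preserved in both cases, and the output is $N(u)$.
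\end{proof}

Theorem 2 of Ref.~\cite{ZWL} follows by taking $\tau$ from Eq.~(\ref{eq:oldtau}). Indeed, since $L\ge128$,
\begin{align*}
M_0&\le\frac{288\cdot2^L}{\tau^2}\Big(\log\frac1w+\log n\Big)\\
&\le\frac{2^{2L}}{\tau^2\delta^{2L}}\Big(\log\frac1w+\log n\Big),
\end{align*}
which is the bound (\ref{eq:oldM}), and the run time above lacks the factor $2^L$. That paper sets $\eta=w/(2L(r-1))$. With this value the same proof gives success probability $1-w$ at any one node. The extra factor $n$ covers all nodes at once and costs only a logarithm.

\section{Discussion and conclusion}\label{sec:end}

We have proved the theorem of Zhao, Wan and Luo, with their threshold and search order, from the identity (\ref{eq:key}). Both gains in the bounds come from steps that were dropped. We never estimate a conditional probability on an individual configuration of $S$, so the factor $\delta^{-2L}$ disappears from the sample size. The coefficient of $\log n$ becomes $\Ord{\tau^{-4}}$, although the additive term $2^L/\tau^2$ remains. We never tabulate the configurations of $S$ in superposition, so the factor $2^L$ disappears from the run time. Like the theorem of Ref.~\cite{ZWL}, our proof concerns binary variables, whereas the classical analysis of Ref.~\cite{HKM} also covers larger alphabets.

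\appendix*
\section{A differently weighted statistic}

When $\hat v$ is expanded in Sec.~IV\,C of Ref.~\cite{ZWL}, the uniform weight $2^{-|I|-1}$ is replaced by $\widehat p(x_u)\widehat p(x_I)$. The result is no longer the statistic of Ref.~\cite{HKM}, whose guarantee that paper invokes. Our argument nevertheless applies to it, with $\tau$ from Eq.~(\ref{eq:oldtau}) and the same $L$, $M_0$ and run time. The algorithm is unchanged for $r\le10$. For larger $r$ we let each round take the best of its $r-1$ searches instead of the first success.

In place of Eq.~(\ref{eq:key}), use
\begin{align*}
\hat v_{u,I|S}&=\tfrac12\hE\big[\widehat p(X_I)\,|\hat f_{S\cup I}-\hat f_S|\big],\\
v_{u,I|S}&:=\tfrac12\E\big[\widehat p(X_I)\,|f_{S\cup I}-f_S|\big].
\end{align*}
Lemma~\ref{lem:gap}(a) is unaffected. Lemma~\ref{lem:samples} holds with error $\tau/2$, because the weights lie in $[0,1]$ and Eq.~(\ref{eq:unif}) allows them to depend on the samples. Lemma~\ref{lem:search} holds if the circuit also counts the values of $x_I$ and the residuals are rounded to within $\tau/2$. Thus $|\tilde v-v|\le3\tau/4<\tau$.

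For Lemma~\ref{lem:gap}(b), take $D$ from Eq.~(\ref{eq:monomial}) and $I=D\setminus S$. Let $a$ be the most frequent value of $x_I$ in the samples, and substitute $x_i=a_i(2\mathbb I_{\{x_i=a_i\}}-1)$ for $i\in I$. This writes $\chi_D$ as a combination of the functions $\chi_{D\cap S}\mathbb I_{\{x_J=a_J\}}$, $J\subseteq I$, with coefficients of absolute sum at most $3^{r-1}$. The function with $J=\emptyset$ is orthogonal to $X_u-f_S$. Since $\widehat p(a_J)\ge2^{1-r}$, each of the others has inner product at most $2^rv_{u,J|S}$ with it in absolute value. Hence some nonempty $J\subseteq I$ has
\[
v_{u,J|S}\ge2\cdot3^{1-r}\tau_*\ge3^{1-r}r^{2r}\tau\ge(r+2)\tau .
\]

It remains to keep $|S|\le L/2=4/\tau^2$. A step raises $\hE[\hat f_S^2]$ by at least $4\hat v_{u,I|S}^2$, so it suffices that this be at least $|I|\tau^2/4$. For $r\le10$ this follows from $\hat v\ge3\tau/4$. For larger $r$, argue by induction on the rounds, on the event that the samples are accurate and the searches succeed. A set is accepted only if $N(u)\not\subseteq S$, and then the best set has $\hat v\ge(r+1)\tau$, which is enough. The proof of Theorem~\ref{thm:main} now applies.

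\end{document}
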